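# Multi-task Regression with Structured Sparsity at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-task regression with $J$ inputs, $K$ outputs and an $\ell_1/\ell_2$ penalty over possibly overlapping groups of outputs. First-order methods for this problem depend polynomially on the accuracy or on the conditioning of the design. Interior-point methods avoid this dependence, but they factor a dense matrix about $\sqrt J$ times. We show that the factor $\sqrt J$ can be removed. For any bounded number of groups, any design and any regularization level, our randomized method reaches accuracy $\epsilon$ with one least-squares factorization and $J^3\,\mathrm{polylog}(JK/\epsilon)$ further arithmetic operations. Fast matrix multiplication lowers $J^3$ to $J^{2.5}$. For $K\ge J$, the best previous bounds known to us are $J^{3.5}$ and $J^{\omega+1/2}$, even for the multi-task lasso. The same improvement holds for A-optimal experimental design. The method smooths each term of the penalty in proportion to its influence on a Schur complement, which forces that matrix to change slowly. We also prove that, with unrestricted groups, four inputs suffice to encode sparse linear programming.

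**Keywords:** multi-task sparse learning, overlapping groups, interior-point method, leverage scores, optimal design

## 1 Introduction

When many related outputs are regressed on the same inputs, one often wants related outputs to select the same inputs. Let $\mathbf X\in\mathbb R^{N\times J}$, let $\mathbf Y\in\mathbb R^{N\times K}$, and let $\mathcal G$ be a family of groups of outputs. The standard estimator solves

$$\min_{\mathbf B\in\mathbb R^{J\times K}} f(\mathbf B)\equiv\frac12\|\mathbf Y-\mathbf X\mathbf B\|_F^2+\lambda\sum_{j=1}^J\sum_{g\in\mathcal G}w_g\|\boldsymbol\beta_{jg}\|_2, \tag{1}$$

where $\boldsymbol\beta_{jg}$ is row $j$ of $\mathbf B$ restricted to $g$. One group gives the multi-task lasso [2], and nested groups give the tree-guided penalty [11].

Chen et al. [5] observed that a generic interior-point method (IPM) for (1) costs time cubic in $K$ per iteration. They smoothed the penalty and obtained iterations of cost $O(J^2K+J\sum_g|g|)$. The price is an iteration bound proportional to $\sqrt{J|\mathcal G|}/\epsilon$. Accelerated methods with an exact proximal step [15] have a better rate, but still depend polynomially on $1/\epsilon$ or on a condition number. This leaves a basic question: is solving (1) to high accuracy much more expensive than solving it with no penalty at all?

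To compare known bounds, take $N=J=K=n$ and $|\mathcal G|=O(1)$. An IPM for sums of norms [22] needs $\widetilde O(\sqrt n)$ iterations. Because the tasks share a design, each iteration reduces to operations on $O(n)\times O(n)$ matrices. The total is $n^{\omega+1/2}$, where $\omega$ is the exponent of the matrix multiplication routine. This is $n^{3.5}$ classically, $n^{2.88}$ with [1], and $n^{2.75+o(1)}$ with the recently announced bound $9/4$ [19].

The extra $\sqrt n$ has been removed for linear programs [7] and for convex programs with blocks of bounded dimension [13]; see also [16]. Problem (1), however, has $n^2$ variables in blocks of dimension $n$. Sparsification of sums of norms [18] costs a power of $1/\epsilon$. The nearly linear algorithm of [6] is specific to the geometric median, and the recent semidefinite solver of [21] takes $n^{3.25+o(1)}$ time already with $n$ constraints.

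We give a method that takes $\widetilde O(n^3)$ operations classically and $\widetilde O(n^{2.5})$ with any $\omega\le5/2$. Its main properties are as follows.

(a) In classical arithmetic, the whole solve costs as much as least squares, or as one iteration of [5], up to logarithms.

(b) The bound does not depend on $\mathbf X$, $\lambda$ or the $w_g$, not even logarithmically.

(c) The method handles any group structure in $\widetilde O(\sqrt{J|\mathcal G|})$ iterations. For boundedly many groups and $\omega\le5/2$, an iteration costs $\widetilde O(J^2)$ on average, however large $K$ is.

Several ingredients are borrowed. Lazy updates controlled by a soft-max potential, and implicit iterates, come from [7, 13]. The dyadic schedule follows [14]. Weighting a central path by leverage scores, with an exponent slightly below one for stability, is due to Lee and Sidford [12]; see also [4]. Low-rank spectral corrections of a slowly changing matrix appear in [10]. The new ingredient is the weight function. It measures leverage in a Schur complement rather than in the constraint matrix, and its purpose is to make iterations cheap rather than few.

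Section 2 develops the method for a general sum of matrix norms. Section 3 applies it to (1) and to optimal design. Section 4 treats unrestricted groups, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Weighted Path-Following Method for Sums of Matrix Norms

We count exact operations on real numbers, including elementary functions and Gaussian sampling. Fix a matrix multiplication routine with exponent $\omega\in(2,3]$, and put
$$\chi=\max\{2,\ \omega-\tfrac12\}.$$
Unmarked norms are Euclidean or Frobenius norms.

Let $A$ be a block-diagonal matrix with $n$ rows and full column rank. We call its diagonal blocks *classes*, and class $c$ has $n_c$ rows. A single dense class is already the main case. Let $E$ have $n$ rows and at most $\min_c n_c$ columns.

The rows are also partitioned into $m$ nonempty *blocks*, and $x_i$ denotes the rows of a matrix $x$ in block $i$. Let $b_i$ be the largest number of rows that block $i$ has in any one class, and put $b=\sum_ib_i$. Note that $m\le b$ and $n_c\le b$. The problem is

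$$\mathrm{OPT}=\min\Big\{\sum_{i=1}^m\|x_i\|\ :\ x=E-AB\text{ for some matrix }B\Big\}. \tag{2}$$

We call such an $x$ feasible. A dual matrix $y$ of the same shape is feasible if $A^Ty=0$ and $s_i\equiv1-\|y_i\|^2>0$ for all $i$. For a feasible pair, $\langle x,y\rangle$ does not depend on $x$, so it is at most $\mathrm{OPT}$.

### 2.1 Reformulation with Adaptive Smoothing

We give each block its own smoothing weight $\tau_i$ and replace $\|x_i\|$ by $\max_{y_i}\{\langle x_i,y_i\rangle+\frac12\mu\tau_i\log s_i\}$. A feasible pair solves the smoothed problem when, for some $\eta\in\mathbb R^m_{>0}$,

$$x_i=\eta_iy_i,\qquad \eta_is_i=\mu\tau_i. \tag{3}$$

For $\xi\in\mathbb R^m$, let $D_\xi$ be the $n\times n$ diagonal matrix equal to $\xi_i$ on block $i$. Let the columns of $W$ be a basis of $\ker A^T$, and define

$$P(\eta)=W(W^TD_\eta W)^{-1}W^T=D_\eta^{-1}-D_\eta^{-1}A(A^TD_\eta^{-1}A)^{-1}A^TD_\eta^{-1}.$$

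This matrix is block diagonal over the classes, and $\Pi=D_\eta^{1/2}PD_\eta^{1/2}$ is an orthogonal projection. Eliminating $x$ and $y$ from the Newton equations for (3) leaves an $m\times m$ Schur complement $S=S(y,\eta)$, given by

$$\xi^TS\xi=\sum_i\frac{s_i}{2\eta_i}\xi_i^2+\langle D_\xi y,\ P(\eta)D_\xi y\rangle. \tag{4}$$

The second term is the entrywise product of $P$ and $yy^T$, summed over pairs of blocks. Changing one $\eta_i$ changes $P$ in low rank. It can nevertheless change $S$ in every direction, which is why the usual lazy updates fail.

**Example.** Let every block be one row, and let $W$ be the all-ones vector. Then $S=\mathrm{diag}(s_i/2\eta_i)+yy^T/\sum_i\eta_i$. Suppose that the rows of $y$ are nearly orthonormal, the first term is negligible, and $\eta_1$ dominates the sum. Doubling $\eta_1$ then nearly halves every eigenvalue of $S$.

Our remedy is to slow down such blocks by smoothing them more. Write $S=\mathcal F^T\mathcal F$, where

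$$\mathcal F\xi=\Big(\big(\sqrt{s_i/2\eta_i}\ \xi_i\big)_i,\ \ D_\eta^{1/2}P(\eta)D_\xi y\Big).$$

The map $Q=\mathcal FS^{-1/2}$ is an isometry. Let $Q_i$ be the part of $Q$ that produces block $i$ of the second component. Define the *leverage* $\sigma_i(y,\eta)=\|Q_i\|^2$. Then $\sum_i\sigma_i\le m$. In the example, $\sigma_1\approx m$.

The following theorem is the key to the method. A single quantity controls the motion of both $S$ and the leverages, and its leading coefficient is exactly one.

**Theorem 1.** *Along a differentiable curve $(y,\eta)$ with $s,\eta>0$, put $h_i=\dot\eta_i/\eta_i$, $k_i=\dot s_i/s_i$, $q_i=\sqrt{2/s_i}\,\dot y_i$, and*
$$M=\Big(\sum_i\sigma_ih_i^2\Big)^{1/2}+\Big(\sum_i\big[(k_i-h_i)^2+4\|q_i\|^2\big]\Big)^{1/2}.$$
*Then, with the convention $0/0=0$,*
$$\|S^{-1/2}\dot SS^{-1/2}\|\le M,\qquad \sum_i\dot\sigma_i^2/\sigma_i\le M^2.$$

### 2.2 Path-Following Method

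Given $\epsilon\in(0,\frac12)$, set
$$\ell=C_0\log(n/\epsilon),\qquad\kappa=1/\ell,\qquad\gamma=c_0\kappa,\qquad\Lambda=\ell/\gamma,\qquad\delta=\gamma/\Lambda.$$
Here $c_0$ is a small absolute constant, and $C_0$ is then chosen large. Constants implicit in error estimates depend on neither. The notation $\widetilde O$ hides powers of $\ell$. Our weights are

$$\tau_i=v_i+\sigma_i(y,\eta^{1-\kappa}),\qquad v_i=64\ell^2b_i. \tag{5}$$

Their sum is at most $\nu\equiv64\ell^2b+m=\widetilde O(b)$, so the weighting costs only logarithmic factors in the number of iterations. We measure the violation of (3) by

$$e_i=(e_i',e_i'')=\Big(\sqrt{2/s_i}\,(x_i/\eta_i-y_i),\ \ \log\frac{\eta_is_i}{\mu\tau_i}\Big). \tag{6}$$

**Lemma 1.** *If $x,y$ are feasible and $\|e_i\|\le\gamma$ for all $i$, then*
$$\sum_i\|x_i\|\le\mathrm{OPT}+2\mu\nu,\qquad \mu\le\eta_is_i\le\eta_i\le2\,\mathrm{OPT}+4\mu\nu.$$

*Proof.* We have $\mu\le\eta_is_i\le2\mu\tau_i$. Since $\|x_i\|\le\eta_i/2+\|x_i\|^2/(2\eta_i)$,
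$$\|x_i\|-\langle x_i,y_i\rangle\le\frac{\|x_i-\eta_iy_i\|^2}{2\eta_i}+\frac{\eta_is_i}2\le\eta_is_i.$$
Summing gives the first claim. If $s_i\ge\frac12$, then $\eta_i\le4\mu\nu$. Otherwise $\|y_i\|>0.7$, so $\eta_i\le2\|x_i\|$. □

The algorithm linearizes at a *stored copy* $(\bar x,\bar y,\bar\eta)$, whose blocks are refreshed only occasionally. Write $\bar s,\bar P,\bar S$ for the corresponding quantities. Put $\bar z_i=\bar x_i-\bar\eta_i\bar y_i$ and $\bar\tau_i=\bar\eta_i\bar s_i/\mu$. For positive weights $\pi$, write $\|a\|_\pi^2=\sum_i\pi_i\|a_i\|^2$.

A displacement $(\Delta x,\Delta y,\Delta\eta)$ has *local coordinates* $u_i=(p_i,q_i,h_i,k_i)$, defined by

$$p_i=\sqrt{\frac2{\bar s_i}}\,\frac{\Delta x_i-\Delta\eta_i\bar y_i}{\bar\eta_i},\quad q_i=\sqrt{\frac2{\bar s_i}}\,\Delta y_i,\quad h_i=\frac{\Delta\eta_i}{\bar\eta_i},\quad k_i=-\frac{2\langle\bar y_i,\Delta y_i\rangle}{\bar s_i}. \tag{7}$$

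Near the path, and with $\mu$ and $\tau$ held fixed, it changes $e_i$ by approximately $(p_i-q_i,\ h_i+k_i)$. Define $\bar S'$ by $\xi^T\bar S'\zeta=\langle D_\xi\bar y,\bar PD_\zeta\bar z\rangle$.

**Lemma 2.** *For any $\Delta\eta,\zeta\in\mathbb R^m$, let*
$$\Delta r=D_{\Delta\eta}\bar y-D_\zeta\bar z,\qquad\Delta y=-\bar P\Delta r,\qquad\Delta x=(I-D_{\bar\eta}\bar P)\Delta r. \tag{8}$$
*This step preserves the linear constraints on $x$ and $y$. Moreover,*
$$p_i-q_i=-\zeta_i\bar e_i',\qquad h_i+k_i=\frac2{\bar s_i}(\bar S\Delta\eta-\bar S'\zeta)_i,\qquad\|u\|_{\bar\tau}=\|(p-q,\ h+k)\|_{\bar\tau}. \tag{9}$$

*Proof.* We have $A^T\Delta y=0$ and $W^T\Delta x=0$. The first two identities follow by substitution, using $\Delta x-D_{\bar\eta}\Delta y=\Delta r$. The last follows from
$$0=\langle\Delta x,\Delta y\rangle=\frac\mu2\sum_i\bar\tau_i\big(\langle p_i,q_i\rangle-h_ik_i\big).\qquad\square$$

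The number $T$ of iterations below is determined in advance by the schedule for $\mu$. Let $L=\lfloor\log_2T\rfloor+1$, and let $2^{j(t)}$ be the largest power of two dividing $t$.

---

**Algorithm 1** Weighted Path-Following Method

**Input:** $A$, $E$, the blocks, and the accuracy $\epsilon$.

**Initialization:** Project the columns of $E$ orthogonally onto $\ker A^T$. If the result is zero, return $x=0$. Otherwise scale it so that $\sum_i\|E_i\|=1$. Set $x=E$, $y=0$, $\mu=\Lambda$ and $\eta_i=\Lambda v_i$, and store this point.

**Iterate** for $t=1,2,\dots$, while $2\mu\nu>\epsilon/\sqrt m$:

1. Estimate every $\tau_i$ within a factor $1\pm O(\delta)$. Evaluate (6) with the stored copy and these estimates, and call the result $\bar e$.
2. Put $G_i=\sinh(\Lambda\|\bar e_i\|)\,\bar e_i/\|\bar e_i\|$ and $a_i=-\delta G_i/(\bar\tau_i\|G\|_{1/\bar\tau})$, with $0/0=0$. Write $a_i=(a_i',a_i'')=-\zeta_i\bar e_i$.
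3. Using (9), solve for $\Delta\eta$ accurately enough that $\|h+k-a''\|_{\bar\tau}\le\gamma\delta$. Add the step (8) to $(x,y,\eta)$.
4. Multiply $\mu$ by $\exp(-\kappa\delta/(8\sqrt\nu))$.
5. Find $\rho_i^t\in[\|u_i\|,2\|u_i\|]$, where $u$ denotes the local coordinates of this step. Refresh stored block $i$ if $\sum_{t-2^{j(t)}<t'\le t}\rho_i^{t'}\ge\delta/(2L)$.

**Output:** $x$, with the scaling undone, and the corresponding $B$.

---

### 2.3 Convergence Rate and Time Complexity

For positive definite matrices, let $\mathrm{dist}(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|$. This is the geodesic distance for the length element $\|S^{-1/2}\dot SS^{-1/2}\|$ [3, Chapter 6]. Let $S_t=S(y,\eta^{1-\kappa})$, evaluated after iteration $t$.

**Theorem 2.** *Algorithm 1 stops after $T=\widetilde O(\sqrt b)$ iterations and returns a feasible point of value at most $(1+\epsilon)\mathrm{OPT}$. Throughout the run:*

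*(i) $\|e_i\|\le\gamma$, and $\eta_i,s_i\in[\exp(-\ell),\exp(\ell)]$;*

*(ii) at the start of each iteration, the displacement of every block from its stored copy has local coordinates of norm at most $\delta$;*

*(iii) the blocks refreshed in iteration $t$ satisfy $\sum b_i=\widetilde O(4^{j(t)})$;*

*(iv) $\mathrm{dist}(S_{t-1},S_t)=O(\delta)$.*

The difficulty in the proof is that the weights move with the iterate. By Theorem 1 and the exponent $1-\kappa$ in (5), their motion cancels strictly less than the whole of each centering step.

Part (iii) permits low-rank maintenance of $\bar P$. Part (iv) says that only $4^j$ relative eigenvalues of the Schur complement move appreciably during $2^j$ iterations. A preconditioner can therefore also be maintained by low-rank corrections.

**Theorem 3.** *With probability at least $1-\epsilon/n$, Algorithm 1 can be carried out in*
$$\widetilde O\Big(\sqrt b\,\Big(m^\chi+\sum_cn_c^\chi\Big)\Big)$$
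*operations. In particular, for an arbitrary $A$ of full column rank with $n$ rows, problem (2) with up to $n$ columns is solved within a factor $1+\epsilon$ in $\widetilde O(n^{\max\{5/2,\,\omega\}})$ operations.*

**Remarks (Time complexity).** For $\omega\le5/2$, an average iteration costs polylogarithmically many matrix–vector products. It cannot afford even the product $\bar P\Delta r$ in (8). The iterates are kept implicitly and formed only at the end.

## 3 Application to Multi-task Regression with Structured Sparsity

We return to (1), with $\lambda,w_g>0$. A task in no group is a separate least-squares problem, so we assume there is none. Two tasks are in the same *class* if they belong to exactly the same groups. Let $d_c$ be the number of groups containing class $c$. There are at most $\min\{K,2^{|\mathcal G|}\}$ classes.

Let $T_{\rm LS}$ denote the cost of the orthogonal factorizations and products in the proof below. It is $O(NJ^2+NJK+J^2K)$ classically, as for ordinary least squares, and $\widetilde O(n^\omega)$ when $N,J,K\le n$.

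**Theorem 4.** *With probability at least $1-\epsilon$, one can compute $\widehat{\mathbf B}$ with $f(\widehat{\mathbf B})\le\min f+\epsilon\|\mathbf Y\|_F^2$ in*
$$T_{\rm LS}+\widetilde O\Big(\sqrt{J|\mathcal G|}\cdot J^\chi\Big(|\mathcal G|^\chi+\sum_cd_c^\chi\Big)\Big)$$
*operations, where $\widetilde O$ hides only powers of $\log(JK|\mathcal G|/\epsilon)$. For $|\mathcal G|=O(1)$, this is $T_{\rm LS}+\widetilde O(J^{\max\{5/2,\,\omega\}})$.*

*Proof.* Rescale $\mathbf Y$ and $\lambda$ so that $\|\mathbf Y\|=1$. Factor $\mathbf X=UR$, where $U$ has at most $J$ orthonormal columns. For each class, factor $U^T\mathbf Y_c=Z_cV_c^T$, where $V_c$ has at most $J$ orthonormal columns. For one group, this compression appears in [17].

Replacing $\mathbf B_c$ by $\mathbf B_cV_cV_c^T$ increases neither the loss nor any row norm. We may therefore take $\mathbf B_c=B_cV_c^T$. Pad $Z_c$ with zero columns so that it and $B_c$ have $J$ columns. Discarding the extra columns of $B_c$ at the end cannot increase the objective. Up to a constant, the loss is $z^2/2$, where $z^2=\sum_c\|Z_c-RB_c\|^2$.

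Next, replace $z^2/2$ by
$$\phi=\sqrt{\epsilon^{-2}+z^2/\epsilon}-\epsilon^{-1},\qquad\text{so that}\qquad z^2/2=\phi+\epsilon\phi^2/2.$$
The new objective is no larger than the old one, and it is at most $\frac12$ at zero. Any $\epsilon/2$-minimizer of it therefore has $\phi\le1$, and is an $\epsilon$-minimizer of the old objective.

After adding $\epsilon^{-1}$, the new problem has the form (2), with the $B_c$ stacked vertically:

- The loss block consists of the rows of $\epsilon^{-1/2}(Z_c-RB_c)$ for all $c$, and one constant row of norm $\epsilon^{-1}$, assigned to any class.
- Block $(j,g)$ consists of row $j$ of $-\lambda w_gB_c$ for each $c\subseteq g$.

Thus $A$ has full column rank, $m=J|\mathcal G|+1$, $b=O(J|\mathcal G|)$ and $J\le n_c=O(Jd_c)$. Since $\mathrm{OPT}\le2/\epsilon$, it suffices to apply Theorem 3 with accuracy $\epsilon^2/4$. □

The same method solves a classical problem in the design of experiments.

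**Corollary 1.** *Let $\varphi_1,\dots,\varphi_n$ span $\mathbb R^d$. A probability vector $\pi$ minimizing the A-optimality criterion $\mathrm{Tr}\,(\sum_i\pi_i\varphi_i\varphi_i^T)^{-1}$ within a factor $1+\epsilon$ can be found, with high probability, in $\widetilde O(n^{\max\{5/2,\,\omega\}})$ operations.*

*Proof.* We use the Elfving-type reformulation; see [20]. By the Gauss–Markov theorem, the criterion is the minimum of $\sum_i\|x_i\|^2/\pi_i$ over row vectors $x_i$ with $\sum_i\varphi_ix_i=I$. For fixed $x$, the best choice is $\pi_i\propto\|x_i\|$, with value $(\sum_i\|x_i\|)^2$. Minimizing this sum of norms is an instance of (2) with one class. □

## 4 Unrestricted Group Structures

Theorem 4 matches least squares only when there are few groups. Removing every restriction on $\mathcal G$ would have a strong consequence.

Consider a system of $q$ equations
$$\sum_{r=1}^3\alpha_{ir}\,x_{v(i,r)}=\beta_i,\qquad |\alpha_{ir}|\le1,$$
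that has a solution $x\in[0,1]^p$. Slack variables, partial sums and rescaling put any bounded linear feasibility problem in this form. The size is linear in the number of nonzeros, and the loss of precision is polynomial in the size and the magnitude bounds.

**Theorem 5.** *Given such a system and $\vartheta\in(0,1)$, one can construct in $O(p+q)$ time an instance of (1) with $J=4$, $N=5$, $K=3p+q$, $O(K)$ groups of size two, and $\|\mathbf Y\|\le\mathrm{poly}(K/\vartheta)$. Any $\widehat{\mathbf B}$ with $f(\widehat{\mathbf B})\le\min f+\vartheta^2/K^2$ yields, in linear time, a point of $[0,1]^p$ violating each equation by $O(\vartheta)$.*

On these instances, least squares and an iteration of [5] both cost $O(K)$. A least-squares time bound for all group structures would thus solve sparse linear programs to high accuracy in nearly linear time.

## 5 Conclusions

With a bounded number of overlapping groups, multi-task structured sparse regression can be solved to high accuracy at the classical cost of least squares, up to logarithms, for every design. With fast multiplication the exponent is $5/2$. Whether it can be lowered to $\omega$ when $\omega<5/2$ remains open.

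These are bounds in exact arithmetic with large logarithmic factors, and we make no claim about practical speed. For trees with about $K$ groups, methods based on treewidth [8] are better suited than ours.

## Appendix

### A.1 Proof of Theorem 1

From $\dot P=-PD_{\dot\eta}P$ we obtain
$$\frac{d}{dt}\big(D_\eta^{1/2}P\big)=\tfrac12(I-2\Pi)\,D_h\,D_\eta^{1/2}P.$$
Put $\Sigma=\mathrm{diag}(\sqrt{s_i/2\eta_i})$. Then
$$\dot{\mathcal F}\xi=\Big(0,\ \tfrac12(I-2\Pi)D_hD_\eta^{1/2}PD_\xi y\Big)+\mathcal C\Sigma\xi,\qquad\mathcal C\xi\equiv\Big(\big(\tfrac12(k_i-h_i)\xi_i\big)_i,\ \Pi D_\xi q\Big).$$

The matrix $I-2\Pi$ is orthogonal. Hence the first map, composed with $S^{-1/2}$, has Frobenius norm exactly $\frac12(\sum_i\sigma_ih_i^2)^{1/2}$.

For the second map, $S\succeq\Sigma^2$ gives $\|\Sigma S^{-1/2}\|_{\rm op}\le1$. Column $i$ of $\mathcal C$ has squared norm at most $\frac14(k_i-h_i)^2+\|q_i\|^2$. Therefore $H\equiv\dot{\mathcal F}S^{-1/2}$ satisfies $\|H\|\le M/2$.

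The first claim follows from $S^{-1/2}\dot SS^{-1/2}=Q^TH+H^TQ$.

For the second claim, note that $\sigma_i$ is the trace of the $i$-th diagonal block of the projection $QQ^T=\mathcal FS^{-1}\mathcal F^T$. This projection has derivative $H'Q^T+QH'^T$, where $H'=(I-QQ^T)H$. Thus $\dot\sigma_i=2\langle Q_i,H_i'\rangle$, and Cauchy–Schwarz gives $\sum_i\dot\sigma_i^2/\sigma_i\le4\|H'\|^2\le M^2$. □

### A.2 Proof of Theorem 2

The initial projection leaves the feasible set unchanged and makes $E$ its point of least Frobenius norm. Hence $m^{-1/2}\le\mathrm{OPT}\le1$ after scaling.

We prove by induction that the iterates are feasible, that (ii) holds, and that
$$\Phi\equiv\sum_i\cosh(\Lambda\|e_i\|)\le6\nu. \tag{10}$$
Initially $\sigma=0$ and $\Lambda\|e_i\|\le1$, so these statements hold.

For large $C_0$, (10) gives $\|e_i\|\le\log(12\nu)/\Lambda\le\gamma$. Since $\epsilon/(4\nu\sqrt m)\le\mu\le\Lambda$, Lemma 1 then gives the rest of (i) and the final accuracy. The schedule for $\mu$ gives $T=O(\sqrt\nu\,\ell/(\kappa\delta))=\widetilde O(\sqrt b)$.

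**Step 1: local formulas.** Suppose that a block is displaced from its stored copy by local coordinates $(p,q,h,k)$. Put $\varsigma=1+k-\|q\|^2/2$. Substitution in (7) gives the exact identities

$$\eta_i=\bar\eta_i(1+h),\qquad s_i=\bar s_i\varsigma,\qquad e_i'=\frac{\bar e_i'+p-q-hq}{(1+h)\sqrt\varsigma}. \tag{11}$$

The stored block comes from an earlier iterate, so $\|\bar e_i'\|\le\gamma$. Consequently, on the ball of radius $2\delta$, the derivative of $(e_i',\log(\eta_is_i))$ differs from the linear map $(p-q,h+k)$ by $O(\gamma)$ in operator norm.

By (ii), at the start of an iteration we have $\|\bar e_i-e_i\|=O(\delta)$ and $\bar\tau_i=(1\pm O(\gamma))\tau_i$. In particular, $\bar\tau_i\ge v_i/2$ and $\sum_i\bar\tau_i\le2\nu$.

Now let $u=(p,q,h,k)$ denote the local coordinates of the step. By (9),
$$\|u\|_{\bar\tau}\le(1+\gamma)\delta, \tag{12}$$
so $\|u_i\|\le\delta$. The whole segment traced by the step thus lies in the balls of radius $2\delta$, and $s$ and $\eta$ remain positive. It also follows that the change of $(e',\log(\eta s))$ equals $a$, up to an error $O(\gamma\delta)$ in $\|\cdot\|_{\bar\tau}$.

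**Step 2: motion of the weights.** Along the segment, the rates $\dot\eta_i/\eta_i$, $\dot s_i/s_i$ and $\sqrt{2/s_i}\,\dot y_i$ differ from $h_i$, $k_i$ and $q_i$ by $O(\delta)\|u_i\|$. Apply Theorem 1 to the curve $(y,\eta^{1-\kappa})$. Using $\sigma_i\le\tau_i$ and $\tau_i\ge64/\kappa^2$, we get
$$M\le\big(1-\kappa+\kappa/4+O(\delta)\big)\|u\|_\tau,\qquad\Big\|\frac d{dt}\log\tau\Big\|_\tau\le M,$$
where $\tau$ is evaluated at the current point of the segment.

As long as $\tau\le2\bar\tau$, we have $M=O(\delta)$, so each $\log\tau_i$ moves at speed $O(\delta)$. By continuity, $\tau_i=(1\pm O(\gamma))\bar\tau_i$ on the entire segment. Integrating and using (12),
$$\|\Delta\log\tau\|_{\bar\tau}\le\big(1-\tfrac34\kappa+O(\gamma)\big)\delta.$$
Integrating the other bound in Theorem 1 proves (iv).

The change in $\mu$ moves $e$ by at most $\kappa\delta/4$ in $\|\cdot\|_{\bar\tau}$. For small $c_0$, the new error $e^+$ therefore satisfies
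$$\|e^+-e-a\|_{\bar\tau}\le(1-\kappa/4)\,\delta. \tag{13}$$

**Step 3: the potential.** The function $z\mapsto\cosh\|z\|$ has gradient $G_i$ at $\Lambda\bar e_i$, and its Hessian has operator norm at most $\cosh\|z\|$. By the mean value theorem, $\Phi^+-\Phi=\Lambda\langle G^*,e^+-e\rangle$, where $G_i^*$ is the gradient at a point within $O(\Lambda\delta)=O(\gamma)$ of $\Lambda\bar e_i$. Hence $\|G_i^*-G_i\|\le O(\gamma)(1+\|G_i\|)$.

Since $\langle G,a\rangle=-\delta\|G\|_{1/\bar\tau}$, (13) gives
$$\Phi^+-\Phi\le\Lambda\delta\Big(-\frac\kappa4\|G\|_{1/\bar\tau}+O(\gamma)\big(\sqrt m+\|G\|_{1/\bar\tau}\big)\Big).$$
If $\|G\|_{1/\bar\tau}\ge\sqrt m$, this is nonpositive. Otherwise $\sum_i\|G_i\|\le\sqrt{2\nu m}\le2\nu$, and $\Phi^+\le2\sum_i(1+\|G_i\|)\le6\nu$. This proves (10).

**Step 4: refreshing.** Suppose that block $i$ was last refreshed in iteration $t_0<t$. The interval $(t_0,t]$ is a union of at most $2L$ aligned dyadic intervals. Each of them lies in the window tested at its right endpoint, so each contributes less than $\delta/(2L)$ to the sum of the $\rho_i^{t'}$. Between refreshes, (7) is a fixed linear map. The triangle inequality gives (ii).

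Finally, (12) gives $\|\rho^{t'}\|_v=O(\delta)$. A sum of $2^j$ such vectors has $v$-norm $O(2^j\delta)$. The blocks on which it reaches $\delta/(2L)$ thus satisfy $\sum v_i=O(4^jL^2)$, which proves (iii). □

### A.3 Maintaining a Preconditioner

Multiplying matrices whose three dimensions are at most $d,d,r$, with $r\le d$, costs $O(d^2r^{\omega-2})$. At most $T/2^j$ iterations have $j(t)=j$. Suppose that $r=\min\{d,\widetilde O(4^{j(t)})\}$ in iteration $t$. The average cost per iteration is then

$$\widetilde O\Big(\max_{r\le d}d^2r^{\omega-5/2}\Big)=\widetilde O(d^\chi). \tag{14}$$

We use randomized subspace iteration in the following form [9, Theorems 9.1 and 9.2]. Let $H$ be a symmetric $m\times m$ matrix with $(r+1)$-st singular value $\theta$. Let $\Omega$ be a standard Gaussian $m\times r$ matrix, let $d$ be odd, and let $\Pi_\Omega$ project onto the range of $H^d\Omega$. Then
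$$\|H-\Pi_\Omega H\|_{\rm op}\le\big(1+\|\Omega_2\Omega_1^{-1}\|_{\rm op}\big)^{1/d}\,\theta,$$
where $\Omega_1$ and $\Omega_2$ are standard Gaussian matrices of sizes $r\times r$ and $(m-r)\times r$. For a suitable $d=O(\ell)$, the right side is at most $2\theta$ with probability at least $1-\exp(-3\ell)$.

**Lemma 3.** *Let $\delta'=\Theta(\delta)$, and suppose that $\mathrm{dist}(S_{t-1},S_t)\le\delta'$ for all $t$. Matrices $\widehat S_t$, within a spectral factor $\exp(\pm\delta')$ of $S_t$, are revealed one at a time and may depend on earlier outputs. One can maintain $R_t$ such that $R_t^T\widehat S_tR_t$ has spectrum in $[\frac12,2]$. The cost is $\widetilde O(m^\omega+Tm^\chi)$, and each step fails with probability at most $\exp(-3\ell)$.*

*Proof.* Put $j(0)=L$, $r_j=2(j+1)4^j$ and $\theta_j=C_1(L-j+1)\delta'$, with $C_1$ a large absolute constant. Since $L=O(\ell)$, all the $\theta_j$ are small. We maintain two properties:

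- $R_t^TS_tR_t$ has spectrum within $\exp(\pm\theta_{j(t)})$;
- $R_t-R_{t-1}$ has rank at most $r_{j(t)}$.

Take $R_0$ to be an inverse Cholesky factor of $\widehat S_0$.

At time $t$, put $j=j(t)$, $t'=t-2^j$ and $Z=R_{t-1}^T\widehat S_tR_{t-1}$. By the first property at time $t-1$, the spectrum of $Z$ lies in $[\frac12,2]$.

Since $\mathrm{dist}(S_{t'},S_t)\le2^j\delta'$, the forms $S_t$ and $S_{t'}$ agree within $\exp(\pm\delta')$ on a subspace of codimension at most $4^j$. Also,
$$\mathrm{rank}(R_{t-1}-R_{t'})\le\sum_{i<j}2^{j-i-1}r_i\le j4^j.$$
Put $\theta=\theta_{j+1}+2\delta'$. Because $j(t')>j$, the form $Z$ is within $\exp(\pm\theta)$ of the identity on a subspace of codimension at most $(j+1)4^j$. By the Courant–Fischer theorem, at most $r_j$ of its eigenvalues lie outside $[\exp(-\theta),\exp(\theta)]$.

Let $\mathrm{clip}$ denote projection onto this interval, and put $\psi(z)=\sqrt{\mathrm{clip}(z)/z}-1$. Then $\psi(Z)$ has rank at most $r_j$. The function $\psi$ is $O(1)$-Lipschitz on $[\frac12,2]$, so a Bernstein polynomial of degree $O(\delta'^{-2})$ approximates it within $\delta'$.

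Let $H$ be this polynomial in $Z$, plus a uniformly random multiple of $I$ of size at most $\delta'$, which makes $H$ invertible almost surely. The $(r_j+1)$-st singular value of $H$ is at most $2\delta'$. Subspace iteration with fresh randomness gives $H'$, in factored form, with rank at most $r_j$ and $\|H'-\psi(Z)\|_{\rm op}\le6\delta'$. If $r_j\ge m$, take $H'=H$.

Set $R_t=R_{t-1}(I+H')$. Then $R_t^T\widehat S_tR_t$ is within $O(\delta')$ of $\mathrm{clip}(Z)$ in operator norm, with a constant independent of $C_1$. Both properties therefore persist.

We only apply $Z$ through its three factors, $\widetilde O(1)$ times, to matrices with $\min\{r_j,m\}$ columns. The cost follows from (14). □

### A.4 Proof of Theorem 3

Let $\mathcal N=m^2+\sum_cn_c^2$. We store the following data:

- the current $\eta$ and the stored copy;
- the matrices $P(\bar\eta)$ and $P(\bar\eta^{1-\kappa})$;
- the class-diagonal blocks of $\bar y\bar y^T$ and $\bar y\bar z^T$;
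- matrices $x^0,y^0,r$ such that
$$y=y^0-\bar Pr,\qquad x=x^0+(I-D_{\bar\eta}\bar P)r. \tag{15}$$

Each of the following then costs $O(\mathcal N)$: forming $\bar S$, $\bar S'$ or $\widehat S\equiv S(\bar y,\bar\eta^{1-\kappa})$; taking the step (8) by adding $\Delta r$ to $r$; and multiplying $y$, $\Delta y$ or $\Delta x$ on the right by a vector.

**The linear system.** The matrix $S(y,\eta)$ is decreasing in $\eta$ and homogeneous of degree $-1$. A relative change $O(\delta)$ in $\eta$ thus changes it by a spectral factor $1\pm O(\delta)$. For any fixed positive $\eta$, Theorem 2(ii) and (11) give
$$\|\mathcal F(y,\eta)\xi-\mathcal F(\bar y,\eta)\xi\|^2\le O(\delta^2)\sum_i\frac{\bar s_i}{\eta_i}\xi_i^2\le O(\delta^2)\,\|\mathcal F(\bar y,\eta)\xi\|^2.$$
Hence $\widehat S$ is within a factor $1\pm O(\delta)$ of the current $S_t$. By Theorem 2(iv), Lemma 3 applies and supplies $R$.

Since $|\log\bar\eta_i|\le\ell=1/\kappa$, the matrices $\bar S$ and $\widehat S$ are within a constant spectral factor. Richardson iteration preconditioned by $RR^T$ therefore converges at a constant rate. By Theorem 2(i), the right-hand side, $\bar S^{\pm1}$, $\bar\tau_i$ and $1/\bar s_i$ are all bounded by $\exp(O(\ell))$. Thus $O(\ell)$ Richardson steps give the accuracy required in Step 3 of Algorithm 1.

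**The weights.** Let $\tilde\eta=\eta^{1-\kappa}$. Let $\xi$ be centered Gaussian with covariance $S(y,\tilde\eta)^{-1}$, and let $\varphi$ be an independent standard Gaussian vector. By definition,
$$\sigma_i(y,\tilde\eta)=\mathbb E\,Z_i,\qquad Z_i=\big\|\big(D_{\tilde\eta}^{1/2}P(\tilde\eta)D_\xi\,y\varphi\big)_i\big\|^2. \tag{16}$$
We use the current $y$ and $\eta$ in $Z_i$, because leverages at the stored copy need not be close to the current ones. Two approximations make (16) computable.

First, we generate $\xi$ by applying $R\,\psi(R^T\widehat SR)$ to a standard Gaussian vector. Here $\psi$ is a polynomial of degree $\widetilde O(1)$ within $\delta$ of $z^{-1/2}$ on $[\frac12,2]$. The covariance is correct within a spectral factor $1\pm O(\delta)$, and hence so is each expectation.

Second, put $P_0=P(\bar\eta^{1-\kappa})$ and $\Delta=D_{\tilde\eta}-D_{\bar\eta^{1-\kappa}}$. Then
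$$P(\tilde\eta)=\sum_{j\ge0}(-P_0\Delta)^jP_0.$$
After multiplication on both sides by $D_{\bar\eta^{1-\kappa}}^{1/2}$, term $j$ has operator norm at most $(O(\delta))^j$. Keeping $O(\ell)$ terms changes $\sqrt{\mathbb EZ_i}$ by at most $\delta$. Since $v_i\ge1$, we obtain $v_i+\mathbb EZ_i=(1\pm O(\delta))\tau_i$.

Each $Z_i$ is a sum of squares of Gaussian polynomials of degree two. Gaussian hypercontractivity bounds the $L^4$ norm of such a polynomial by three times its $L^2$ norm, so $\mathbb EZ_i^2\le81(\mathbb EZ_i)^2$. The median of $O(\ell)$ averages, each over $O(\delta^{-2})$ samples, thus gives all the estimates in Step 1 with failure probability at most $\exp(-3\ell)$. The cost is $\widetilde O(\mathcal N)$.

**The step lengths.** The numbers $h_i$ and $k_i$ are explicit by (9). Multiplying $p$ and $q$ by $O(\ell)$ fresh Gaussian vectors estimates all $\|p_i\|$ and $\|q_i\|$ within ten percent, with the same failure probability. This gives $\rho^t$ at cost $\widetilde O(\mathcal N)$.

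**Refreshing.** By Theorem 2(iii), iteration $t$ refreshes a set $\mathcal I$ of $\varrho\le\min\{n_c,\widetilde O(4^{j(t)})\}$ rows in class $c$. We compute these rows of $x$ and $y$ from (15), and update the corresponding rows and columns of the two Gram matrices.

If $\Delta$ is the diagonal change of $D_{\bar\eta}$ on $\mathcal I$, the Woodbury formula gives
$$\bar P^{\rm new}=\bar P-\bar P_{\cdot\mathcal I}\,(I+\Delta\bar P_{\mathcal I\mathcal I})^{-1}\Delta\,\bar P_{\mathcal I\cdot}.$$
The same formula updates $P_0$. The changes of $\bar P$ and $D_{\bar\eta}\bar P$ have rank at most $2\varrho$ and are available in factored form. Adding their products with $r$ to $y^0$ and $x^0$, respectively, preserves (15). All of this costs $O(n_c^2\varrho^{\omega-2})$, which averages to $\widetilde O(n_c^\chi)$ by (14).

**Total cost.** Initialization and the final computation of $x$ and $B$ cost $\widetilde O(m^\omega+\sum_cn_c^\omega)$. This is within the claimed bound because $m,n_c\le b$. Each of the $\widetilde O(\sqrt b)$ iterations has average cost $\widetilde O(m^\chi+\sum_cn_c^\chi)$.

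Every randomized step uses fresh samples, and its guarantee holds conditionally on the success of all earlier steps. The total failure probability is $O(T)\exp(-3\ell)\le\epsilon/n$. □

### A.5 Proof of Theorem 5

Create tasks $(v,1),(v,2),(v,3)$ for each variable $v$, and one task for each equation $i$. The groups are
$$\{(v,1),(v,2)\},\qquad\{(v,1),(v,3)\},\qquad\{(v(i,r),r),\ i\}\quad(r=1,2,3).$$
Take $\lambda=w_g=1$. For $x\in[0,1]^p$, define a $4\times K$ matrix $\mathbf B(x)$ as follows:

- column $(v,r)$ has $x_v$ in row $r$, $1-x_v$ in row 4, and zeros elsewhere;
- column $i$ has $\alpha_{ir}x_{v(i,r)}$ in row $r\le3$, and zero in row 4.

Let $\mathbf u_{jg}$ be the subvector $\boldsymbol\beta_{jg}$ of $\mathbf B(\frac12,\dots,\frac12)$, normalized to unit length unless it is zero. For every $x\in[0,1]^p$, the corresponding subvector of $\mathbf B(x)$ is a nonnegative multiple of $\mathbf u_{jg}$.

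Let the row vector $\mathbf y$ equal 1 on the variable tasks and $\beta_i$ on task $i$. With $\varepsilon=\vartheta^2/K^2$, consider
$$F(\mathbf B)=\frac12\|\mathbf y-\mathbf 1^T\mathbf B\|^2+\sum_{j,g}\big(\|\boldsymbol\beta_{jg}\|-\langle\mathbf u_{jg},\boldsymbol\beta_{jg}\rangle\big)+\frac\varepsilon2\|\mathbf B\|^2.$$
Write $\sum_{j,g}\langle\mathbf u_{jg},\boldsymbol\beta_{jg}\rangle=\langle\mathbf U,\mathbf B\rangle$. Up to a constant, $F$ is the objective (1) for
$$\mathbf X=\begin{pmatrix}\mathbf 1^T\\ \sqrt\varepsilon\,I_4\end{pmatrix},\qquad\mathbf Y=\begin{pmatrix}\mathbf y\\ \mathbf U/\sqrt\varepsilon\end{pmatrix}.$$

A solution $x$ of the system gives $F(\mathbf B(x))\le\frac32\varepsilon K$. Hence $F(\widehat{\mathbf B})\le\frac52\varepsilon K$. All terms of $F$ are nonnegative, so $\|\widehat{\mathbf B}\|^2\le5K$, and each column sum is within $O(\vartheta)$ of its target.

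For a unit vector $\mathbf u$ we have $\big\|\boldsymbol\beta-\|\boldsymbol\beta\|\mathbf u\big\|^2=2\|\boldsymbol\beta\|(\|\boldsymbol\beta\|-\langle\mathbf u,\boldsymbol\beta\rangle)$. Thus every $\widehat{\boldsymbol\beta}_{jg}$ is within $O(\vartheta)$ of a nonnegative multiple of $\mathbf u_{jg}$. When $\mathbf u_{jg}=0$, the same conclusion is immediate.

We now read off a solution, with every statement holding up to $O(\vartheta)$. The entries that vanish in $\mathbf B(\frac12,\dots,\frac12)$ vanish in $\widehat{\mathbf B}$. The three tasks of $v$ share a common nonnegative entry $1-x_v$ in row 4. Their column sums give $\widehat{\mathbf B}_{r,(v,r)}=x_v\ge0$. The groups containing task $i$ give $\widehat{\mathbf B}_{r,i}=\alpha_{ir}x_{v(i,r)}$, so its column sum is equation $i$. Clipping $x$ to $[0,1]^p$ completes the proof. □
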